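# Rapid Mixing of a Hazard-Twisted Gibbs Sampler for Sums of Nonnegative Infinitely Divisible Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a sum of $n$ independent, nonnegative, infinitely divisible random variables, let $\ell=P(S\ge\gamma)>0$, and put $L=2+\log(1/\ell)$. We twist the joint law of the increments by the cumulative hazard function of $S$, truncated at $\gamma$. The twisted law solves a minimum cross-entropy program and gives the rare event probability at least $1/L$. We prove that its random-scan Gibbs sampler has spectral gap at least $c/(nL^6\log^2L)$, where $c$ is an absolute constant. No tail condition and no relation between $n$ and $\gamma$ are needed. The unknown hazard function can be learned with a number of Gibbs updates that is linear in $n$ and polynomial in $L$. For a Poisson or geometric number of i.i.d. nonnegative increments with an arbitrary law, we prove corresponding bounds for birth-and-death samplers. Counterexamples show that the main theorem fails without infinite divisibility, and that it fails for the zero-variance law even with Weibull increments.

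**keywords:** minimum cross-entropy, hazard rate twisting, Gibbs sampler, spectral gap, multicanonical sampling, Stein equation.

## 1 Introduction

Consider the level-crossing probability

$$\ell=\ell(\gamma)=P(S\ge\gamma),\qquad S=X_1+\dots+X_n,\tag{1}$$

where the increments are independent with joint law $h$. Importance sampling draws $\mathbf X=(X_1,\dots,X_n)$ from another law $f$ and averages $Y=(dh/df)\,1\{S\ge\gamma\}$. When the increments are dependent under $f$, the samples usually come from a Markov chain. The cost then has two factors: the relative second moment $E_f[Y^2]/\ell^2$ and the relaxation time of the chain. We want both to be polynomial in $n$ and $\log(1/\ell)$.

Ridder and Rubinstein [22] choose $f$ by a minimum cross-entropy (MinxEnt) program. For heavy tails they obtain $df\propto e^{\lambda Q(S)}dh$, where $Q$ is the cumulative hazard function of one increment. This is a correlated form of the hazard rate twisting of [14]. For fixed $n$ and i.i.d. subexponential increments with concave $Q$, they prove asymptotic optimality with $\lambda\uparrow1$. Their Gibbs sampler converges quickly in experiments, but the proved bound is of order $(1-\lambda)^{-n}$ sweeps. They close by asking for constraints whose solution can be sampled quickly, also for random sums and waiting times in queues.

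We replace the hazard function of one increment by that of the sum. The sampling law becomes

$$df\ \propto\ \frac{dh}{T(S\wedge\gamma)},\qquad T(s)=P(S\ge s).$$

It is elementary that then $E_f[Y^2]\le L\ell^2$, with $L=2+\log(1/\ell)$. Our main result, Theorem 1, controls the other factor. *If the increments are independent, nonnegative and infinitely divisible, the random-scan Gibbs sampler for $f$ has relaxation time at most $CnL^6\log^2L$, with $C$ an absolute constant.*

The linear dependence on $n$ is optimal. The increments may have different laws, light or heavy tails, and atoms. The Weibull, Pareto and lognormal laws used in [22] are all covered. So is the range in which a Weibull sum changes from many small deviations to one big jump [12, 19]. We show that at suitable levels in this range, the estimator of [22] is logarithmically no better than crude Monte Carlo. At the same levels, the Gibbs sampler for the zero-variance law has relaxation time at least a power of $1/\ell$.

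The weight $1/T$ is known. It is the $1/k$ ensemble of Hesselbo and Stinchcombe [10], a variant of multicanonical sampling [4], and such weights are widely used for rare events [6, 11]. Flattening the law of $S$ does not by itself give rapid mixing, because barriers can remain between configurations with the same value of $S$ [20]. The closest polynomial bounds that we know, for related reweighted and tempered chains, concern particular models such as the mean-field Ising and Potts models [5, 17]. For sums, Gudmundsson and Hult [9] prove uniform ergodicity of a Gibbs sampler for the zero-variance law, with minorization constant $\ell/n!$. Distribution functions of integer-valued sums can be approximated in polynomial time by dynamic programming [16]. Our contribution is therefore the mixing theorem, rather than the existence of some polynomial algorithm.

The proof uses the compound Poisson Stein equation of Barbour, Chen and Loh [2], which is related to size-biased deletion of Poisson points [21]. General bounds on its solution are exponential in the total jump intensity; see [2], and [3] for improvements under further conditions. Our key estimate is a relative bound above the centre of the distribution that holds uniformly over all Lévy measures on $(0,\infty)$.

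Section 2 sets up the program and the sampler. Section 3 solves the Stein equation, and Section 4 proves the main theorem. Section 5 treats the unknown hazard function and random sums. Section 6 gives the counterexamples. Two proofs are placed in appendices.

## 2 The MinxEnt program and its Gibbs sampler

Throughout, $P$, $E$ and $\operatorname{Var}$ without subscript refer to $h$, and $\ell>0$. The letters $C,c$ denote positive absolute constants that may change from line to line, unless a dependence is stated.

Let $Q_S=-\log T$. For $0<\rho\le1$, consider the following program over probability laws:

$$\inf_f\big\{\mathcal D_{\rm KL}(f|h):\ E_f[Q_S(S\wedge\gamma)]=\rho\,Q_S(\gamma)\big\}.\tag{2}$$

If $df\propto\exp(\lambda Q_S(S\wedge\gamma))\,dh$ is feasible, then it is the solution. Indeed, every feasible $f'$ satisfies $\mathcal D_{\rm KL}(f'|h)=\mathcal D_{\rm KL}(f'|f)+\mathcal D_{\rm KL}(f|h)$.

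Corollary 1 will show that, for continuous $T$ and fixed $\rho<1$, it suffices to study $\lambda=1$. It is convenient to allow any truncation level $p\in(0,1]$ and to define

$$w(s)=\frac1{\max(T(s),p)},\quad L=2+\log\frac1p,\quad Z=E[w(S)],\quad df_p=\frac{w(S)}Z\,dh.\tag{3}$$

The law of the introduction is $f_\ell$. The function $w$ is nondecreasing, and $1\le w\le1/p$. Since $P(w(S)>t)\le1/t$, we have $1\le Z\le L-1$. Hence $P_{f_\ell}(S\ge\gamma)=1/Z\ge1/L$ and $E_{f_\ell}[Y^2]=Z\ell^2$.

We often write $w$ for $w(S)$. Let $E_i$ denote integration over $X_i$ alone, under $h$. One step of the random-scan Gibbs sampler chooses $i$ uniformly and redraws $X_i$ from its conditional law under $f_p$. Its transition operator is

$$K=\frac1n\sum_iK_i,\qquad K_iF=\frac{E_i[wF]}{E_i[w]}.$$

For bounded measurable $F$, put

$$\|F\|^2=E[wF^2],\qquad \mathcal E(F)=\sum_i\|F-K_iF\|^2.\tag{4}$$

Each $K_i$ is an orthogonal projection for this norm, so $K$ is self-adjoint and positive semidefinite. Its spectral gap, the inverse of the relaxation time, is

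$$\operatorname{gap}(f_p)=\inf_F\frac{\mathcal E(F)}{n\,\min_{a\in\mathbb R}\|F-a\|^2}.\tag{5}$$

A nonconstant function of one coordinate shows that the gap is at most $1/n$.

The term $\|F-K_iF\|^2$ is the minimum of $\|F-G\|^2$ over functions $G$ that do not depend on $X_i$. This gives the standard *comparison principle*: multiplying $w$ by a function with values in $[a,b]\subset(0,\infty)$ changes the gap by a factor at most $b/a$.

We use two classical inequalities [7]. The Efron–Stein inequality and $w\ge1$ give

$$\operatorname{Var}F\le\sum_iE(F-E_iF)^2\le\sum_iE(F-K_iF)^2\le\mathcal E(F).\tag{6}$$

Chebyshev's association inequality and the monotonicity of $w$ give

$$K_iF\le E_iF\qquad\text{if $F$ is nonincreasing in $X_i$.}\tag{7}$$

## 3 MinxEnt and infinitely divisible increments

**Assumption 1.** The increments $X_1,\dots,X_n$ are independent, nonnegative and infinitely divisible.

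Every law with a log-convex density on $(0,\infty)$ is infinitely divisible [24]. This includes the Pareto law and the Weibull law with shape at most one. The lognormal law is infinitely divisible [25], as are the gamma, inverse Gaussian and compound Poisson laws.

After subtracting a constant, which does not affect the gap, $X_i$ is the sum of the points of a Poisson process $\eta_i$ on $(0,\infty)$. Its intensity $\nu_i$ satisfies $\int\min(1,x)\,\nu_i(dx)<\infty$. Put $\eta=\sum_i\eta_i$ and $\nu=\sum_i\nu_i$.

The Mecke formula [15, Chapter 4] states that, for measurable $a,\varphi\ge0$,

$$E\Big[\varphi(X_i)\sum_{x\in\eta_i}a(x)\Big]=\int a(x)\,E[\varphi(X_i+x)]\,\nu_i(dx),\tag{8}$$

and likewise for $(S,\eta,\nu)$. The Poisson Poincaré inequality [15, Chapter 18] states that, for bounded $\varphi$,

$$\operatorname{Var}\varphi(S)\le\int E\big(\varphi(S+x)-\varphi(S)\big)^2\,\nu(dx).\tag{9}$$

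Let $0\le a\le1$ and $N_a=\sum_{x\in\eta}a(x)$. Then $\log Ee^{N_a}\le2\int a\,d\nu$. By (8), Jensen's inequality and $df_p/dh\le1/p$,

$$\int a(x)\,E[w(S+x)]\,\nu(dx)=Z\,E_{f_p}N_a\le Z\log E_{f_p}e^{N_a}\le L\Big(L+2\int a\,d\nu\Big).\tag{10}$$

### 3.1 Centre and scale

If $\nu(0,\infty)>1$, we rescale all increments by a common factor so that $\int\min(1,x^2)\,\nu(dx)=1$, and set $\sigma=1$. This is possible by continuity in the scale factor. If $\nu(0,\infty)\le1$, we set $\sigma=0$. In both cases $\nu(\sigma,\infty)\le1$. Define

$$\mu_i=\int_{(0,\sigma]}x\,\nu_i(dx),\qquad s_0=\sum_i\mu_i.$$

With probability at least $1/e$, no point of $\eta$ exceeds $\sigma$. The points in $(0,\sigma]$ are independent of this event, and their sum has mean $s_0$ and variance at most $\sigma^2$. Cantelli's inequality gives

$$P(S\le s_0+\sigma)\ge\frac1{2e}.\tag{11}$$

### 3.2 The Stein equation

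We aim to write $w(S)$, away from the centre, as a sum of terms $u_i$ that have $E_iu_i=0$ and are not much larger than $w$. Such a decomposition expresses $E[wF^2]$ through changes of $F$ in single coordinates. By (8), terms of the form $X_ig(S)-\int xg(S+x)\,\nu_i(dx)$ have the required mean. The next lemma supplies $g$.

**Lemma 1.** *Under Assumption 1 there are a number $A$ with $L^3\le A\le CL^3$ and a measurable function $g\ge0$ on $(s_0+\sigma,\infty)$ with the following properties. Put*

$$b_i(s)=\int xg(s+x)\,\nu_i(dx)-\mu_ig(s).$$

*Then, for every $s>s_0+\sigma$:*

- *(i) $(s-s_0)g(s)-\sum_ib_i(s)=w(s)$;*
- *(ii) $(s-s_0)g(s)\le Aw(s)$;*
- *(iii) $\sum_i|b_i(s)|\le3Aw(s)$.*

*Proof.* For $\tau\ge0$, keep each point $x$ of $\eta$ independently with probability $e^{-\tau x}$. Let $S_\tau$ and $R_\tau$ be the sums of the kept and the deleted points. They are independent, and $S=S_\tau+R_\tau$. Put $\Psi(\tau)=\int(1-e^{-\tau x})\,\nu(dx)$. Comparing Laplace transforms shows that

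$$E\varphi(S_\tau)=E\big[e^{\Psi(\tau)-\tau S}\varphi(S)\big].$$

Define

$$r_\tau(s)=e^{\Psi(\tau)-\tau s}\,E[w(s+R_\tau)],\qquad g(s)=\int_0^\infty r_\tau(s)\,d\tau.$$

Since $R_\tau$ is compound Poisson,

$$r_\tau(s)=e^{-\tau s}\sum_{m\ge0}\frac1{m!}\int w(s+x_1+\dots+x_m)\prod_{j=1}^m(1-e^{-\tau x_j})\,\nu(dx_j).$$

We may differentiate termwise for $\tau>0$, because $w$ is bounded and $\min(1,x)$ is $\nu$-integrable. This gives

$$\partial_\tau r_\tau(s)=-s\,r_\tau(s)+\int x\,r_\tau(s+x)\,\nu(dx),\qquad r_{0+}(s)=w(s).\tag{12}$$

Fix $s>s_0+\sigma$ and put

$$\Theta(\tau)=\tau(s-s_0)+\int_{(0,\sigma]}(\tau x-1+e^{-\tau x})\,\nu(dx).$$

This function increases from $0$ to $\infty$. Since $\nu(\sigma,\infty)\le1$, we have $\Psi(\tau)-\tau s\le1-\Theta(\tau)$. Therefore

$$r_\tau(s)\le e^{1-\Theta(\tau)}/p\le e^{L-\Theta(\tau)}.\tag{13}$$

The main step is the complementary bound

$$r_\tau(s)\le CL\,\big(L+\Theta(\tau)\big)\,w(s).\tag{14}$$

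If $T(s)<p$, then $w(s)=1/p$ and (14) follows from (13). Suppose therefore that $w(s)=1/T(s)$.

Take $\varphi(t)=1-e^{-\tau(t-s)^+}$. For $x>0$ it satisfies

$$1\{t\ge s\}\le\varphi(t)^2+2e^{-\tau(t-s)}1\{t\ge s\},$$

$$\big(\varphi(t+x)-\varphi(t)\big)^2\le(1-e^{-\tau x})^2e^{-\tau(t-s)}1\{t+x\ge s\}.$$

As $\varphi$ vanishes below $s$, the Cauchy–Schwarz inequality and (11) give $E\varphi(S)^2\le2e\operatorname{Var}\varphi(S)$. Apply (9) and multiply by $e^{\Psi(\tau)-\tau s}$. We obtain

$$e^{\Psi(\tau)-\tau s}\,T(s)\le2P(S_\tau\ge s)+2e\int(1-e^{-\tau x})^2P(S_\tau+x\ge s)\,\nu(dx).$$

By independence and the monotonicity of $w$, for every $x\ge0$,

$$P(S_\tau+x\ge s)\,E[w(s+R_\tau)]\le E[w(S+x)].$$

Combining the last two displays gives

$$T(s)\,r_\tau(s)\le2Z+2e\int(1-e^{-\tau x})^2E[w(S+x)]\,\nu(dx).$$

For $t\ge0$ we have $(1-e^{-t})^2\le2(t-1+e^{-t})$. Hence $\int(1-e^{-\tau x})^2\nu(dx)\le1+2\Theta(\tau)$, and (10) yields (14).

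Now use (14) where $\Theta\le L$ and (13) where $\Theta>L$:

$$\int_0^\infty r_\tau(s)\,\Theta'(\tau)\,d\tau\le w(s)\Big(\int_0^LCL(L+\theta)\,d\theta+1\Big)\le Aw(s),\tag{15}$$

with $A$ a large absolute multiple of $L^3$. Here

$$\Theta'(\tau)=s-s_0+\int_{(0,\sigma]}x(1-e^{-\tau x})\,\nu(dx).$$

This proves (ii). Integrating (12) over $\tau$, with (13) and Tonelli's theorem, proves (i).

Finally, monotonicity of $w$ gives $r_\tau(s+x)\ge e^{-\tau x}r_\tau(s)$. Thus

$$b_i(s)\ge-\int_0^\infty r_\tau(s)\int_{(0,\sigma]}x(1-e^{-\tau x})\,\nu_i(dx)\,d\tau.$$

By (15), the negative parts of the $b_i(s)$ sum to at most $Aw(s)$. By (i) and (ii), $\sum_ib_i(s)\le Aw(s)$. Together these prove (iii). $\square$

## 4 Convergence of the Gibbs sampler

### 4.1 Configurations with little cancellation

In this subsection Assumption 1 holds and $\sigma=1$. Put $y_i=X_i-\mu_i$ and $z=S-s_0=\sum_iy_i$. Lemma 1 controls $zg(S)$, whereas we need to control the vector $(y_ig(S))_i$. That vector can be much longer when positive and negative $y_i$ cancel. To measure the cancellation, define

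$$H(y)=\begin{cases}y^2/2,&|y|\le1,\\|y|-1/2,&|y|>1,\end{cases}\qquad\psi(y)=y-H(y),\qquad W=\sum_i\psi(y_i).$$

The function $\psi$ is nondecreasing, and $\psi(y)\le\min(y,1/2)$. Also put

$$q_i=\int\min(1,x^2)\,w(s_0+2+x)\,\nu_i(dx).$$

**Lemma 2.**

- *(i) $w(s_0+2)\le C$ and $\sum_iq_i\le CL^2$.*
- *(ii) $Ey_i^-\le1$ and $Ee^{-W}\le C$. For $k\ge1$, $\sum_iE[\,|y_i|;\,y_i<-k]\le Ce^{-k}$.*

*Proof.* (i) Let $N=\sum_{x\in\eta}\min(1,x)$, so that $z\ge N-EN$. The normalization of $\nu$ gives

$$\theta^2/2\le\log Ee^{\theta(N-EN)}\le e^\theta\qquad(\theta\ge0).$$

The Paley–Zygmund inequality for $e^{6(N-EN)}$ therefore gives $T(s_0+2)\ge c$. Consequently $w(s_0+2)\le C$ and $w(s_0+2+x)\le CE[w(S+x)]$. Now apply (10).

(ii) Let $y_i^\circ\le y_i$ be the centred sum of the points of $\eta_i$ in $(0,1]$. The variances $v_i$ of these variables sum to at most one, so $Ey_i^-\le1$. For $\kappa(y)=e^{-2y}-1+2y$ we have

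$$E\kappa(y_i^\circ)\le e^{2v_i}-1\le e^2v_i.$$

Moreover, for all real $y$,

$$e^{-\psi(y)}\le1-y+C\kappa(y),\qquad|y|\,1\{y<-k\}\le Ce^{-k}\kappa(y).$$

The first inequality holds because $(e^{-\psi(y)}-1+y)/\kappa(y)$ has finite limits at $0$ and $\pm\infty$. Both left-hand sides are nonincreasing in $y$, so we may replace $y_i$ by $y_i^\circ$. Taking expectations and using independence proves (ii). $\square$

**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that the following holds. If $k\ge\log(C_1A)$ and the bounded function $G$ vanishes on $\{W<-k\}$, then*

$$\|G\|^2\le Ck^2A^2\big(\mathcal E(G)+EG^2\big).$$

*Proof.* Let $\chi(s)=\min(1,(s-s_0-1)^+)$ and

$$u_i=\chi(S)\big(y_ig(S)-b_i(S)\big),$$

with $u_i=0$ where $\chi(S)=0$. By Lemma 1, each $u_i$ is bounded and $\sum_iu_i=\chi(S)w$. By Lemma 2(i), $(1-\chi(S))w\le C$. Put $d_i=G-K_iG$, so that

$$G^2=(K_iG)^2+2Gd_i-d_i^2.\tag{16}$$

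It follows that

$$\|G\|^2\le CEG^2+\sum_iE[u_i(K_iG)^2]+2\sum_iE[u_iGd_i]-\sum_iE[u_id_i^2].\tag{17}$$

We bound the three sums in turn.

*First sum.* By (8),

$$E_iu_i=E_i\int x\,\big(\chi(S+x)-\chi(S)\big)\,g(S+x)\,\nu_i(dx).$$

The integrand vanishes unless $z<2$ and $z+x>1$. In that case $\chi(S+x)-\chi(S)\le\min(1,x)$, and

$$xg(S+x)\le\frac{Ax}{z+x}\,w(s_0+2+x)\le A(1+z^-)\min(1,x)\,w(s_0+2+x).$$

Thus $E_iu_i\le Aq_i(1+E_iz^-)$.

If $K_iG\ne0$, some value of the $i$-th coordinate gives $W\ge-k$. Then

$$\sum_{j\ne i}y_j\ge\sum_{j\ne i}\psi(y_j)\ge-k-\tfrac12,$$

and so $E_iz^-\le k+3/2$. Also $E(K_iG)^2\le2EG^2+2\mathcal E(G)$. By Lemma 2(i), the first sum is at most $CkAL^2(EG^2+\mathcal E(G))$.

*Second sum.* Let $D=\sum_iH(y_i)=z-W$. Separating the terms with $|y_i|\le1$ from the others gives $\sum_iy_i^2\le2D+4D^2$. Where $G\ne0$ and $\chi(S)>0$, we have $z>1$ and $D\le z+k$. There $(\sum_iy_i^2)^{1/2}\le5kz$. Lemma 1 now gives

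$$\Big(\sum_iu_i^2\Big)^{1/2}\le8kAw\qquad\text{on }\{G\ne0\}.\tag{18}$$

By Cauchy–Schwarz, the second sum, with its factor $2$, is at most $16kA\|G\|\,\mathcal E(G)^{1/2}$.

*Third sum.* Lemma 1 gives $-u_i\le Aw(3+y_i^-)$ everywhere. On $\{G=0\}$ we have $d_i^2=(K_iG)^2$. Using (18) on the complement, we get

$$-u_id_i^2\le8kAw\,d_i^2+Aw\,(K_iG)^2\,|y_i|\,1\{y_i<-k\}.$$

By (7), the last term has expectation at most $A\|K_iG\|^2E[\,|y_i|;\,y_i<-k]$. Since $\|K_iG\|\le\|G\|$, Lemma 2(ii) yields

$$-\sum_iE[u_id_i^2]\le8kA\,\mathcal E(G)+CAe^{-k}\|G\|^2.$$

Choose $C_1$ so that the last coefficient is at most $1/4$. Insert the three bounds in (17), and use $L^2\le A$ together with

$$16kA\|G\|\,\mathcal E(G)^{1/2}\le\tfrac14\|G\|^2+256k^2A^2\mathcal E(G).\qquad\square$$

The next lemma removes the restriction on the support. The set $\{W<-k\}$ is decreasing, and by (7) the twisted chain leaves such a set at least as fast as the untwisted chain. The proof is in Appendix A.

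**Lemma 4.** *There is an absolute constant $C_2>0$ such that the following holds. Let $0<\delta\le1$ and $k=2\log(1/\delta)+C_2$. For every bounded $F$ there is a function $G$ that vanishes on $\{W<-k\}$ and satisfies $|G|\le|F|$ and*

$$\mathcal E(G)+\|F-G\|^2\le150\,\mathcal E(F)+48\,\delta\|F\|^2.$$

### 4.2 The spectral gap

**Theorem 1.** *There is an absolute constant $c>0$ such that, under Assumption 1, for every $n\ge1$ and $p\in(0,1]$,*

$$\operatorname{gap}(f_p)\ge\frac{c}{n\,L^6\log^2L},\qquad L=2+\log\frac1p.$$

*Proof.* Let $F$ be bounded with $EF=0$. By (5), it suffices to prove

$$\|F\|^2\le CL^6(\log L)^2\,\mathcal E(F).$$

Note that $EF^2\le\mathcal E(F)$ by (6).

Suppose first that $\sigma=1$. Apply Lemma 4 with $\delta=c_0L^{-7}$, where $c_0$ is a small absolute constant. Then $k\ge\log(C_1A)$, so Lemma 3 applies to $G$. As $EG^2\le EF^2$,

$$\|F\|^2\le2\|G\|^2+2\|F-G\|^2\le Ck^2A^2\big(\mathcal E(F)+\delta\|F\|^2\big).$$

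Here $C$ does not depend on $c_0$. For small $c_0$ we have $Ck^2A^2\delta\le1/2$ for all $L\ge2$. With $c_0$ now fixed, $k\le C\log L$, and the claim follows.

Suppose next that $\sigma=0$, so that $s_0=0$ and all $\mu_i=0$. Set $g(0)=0$, $b_i(0)=\int xg(x)\,\nu_i(dx)$ and $u_i=X_ig(S)-b_i(S)$. The variable $X_ig(S)$ is bounded, and (8) gives $E_iu_i=0$. On $\{S>0\}$ we have $\sum_iu_i=w$. Taking expectations gives

$$\sum_ib_i(0)=\frac{E[w;\,S>0]}{P(S=0)}\le eL.$$

Hence $w\le\sum_iu_i+CL$ and $\sum_i|u_i|\le4Aw$ everywhere. Apply (16) to $F$, noting that $E[u_i(K_iF)^2]=0$. We obtain

$$\|F\|^2\le8A\|F\|\,\mathcal E(F)^{1/2}+4A\,\mathcal E(F)+CL\,EF^2.$$

Thus $\|F\|^2\le CA^2\mathcal E(F)$. $\square$

The original law is a good initial distribution, because $E_{f_p}[(dh/df_p)^2]=E[Z/w]\le Z$. The usual $L^2$ estimate gives

$$\|hK^t-f_p\|_{\rm TV}\le\sqrt Z\,e^{-t\operatorname{gap}(f_p)}.\tag{19}$$

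The same estimate holds for any other bounded weight that is at least one, with its own normalizing constant and gap.

**Corollary 1.** *Let Assumption 1 hold, let $T$ be continuous, and let $\ell\le1/e$. Fix $\rho\in(0,1)$ and put $L=2+\log(1/\ell)$. The solution $f$ of the program (2) satisfies*

$$E_f[Y^2]\le C_\rho L\ell^2,\qquad\operatorname{gap}(f)\ge\frac1{C_\rho\,nL^6\log^2L},$$

*where $C_\rho$ depends only on $\rho$.*

*Proof.* Put $q=Q_S(\gamma)\ge1$, $V=Q_S(S\wedge\gamma)/q$ and $a=(\lambda-1)q$. The twisted law with multiplier $\lambda$ is $df\propto e^{aV}df_\ell$.

Under $h$, the variable $Q_S(S)$ is standard exponential. So under $f$, the law of $V$ is proportional to $e^{av}dv$ on $[0,1]$ plus a mass $e^a/q$ at $1$. Its mean is continuous and increasing in $a$. It tends to $0$ as $a\to-\infty$ and to $1$ as $a\to\infty$, uniformly in $q\ge1$. The constraint is therefore met by some $a$ bounded in terms of $\rho$ alone.

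The gap bound follows by comparison. Finally, $E_f[Y^2]=\ell^2/P_f(S\ge\gamma)\le e^{|a|}Z\ell^2$. $\square$

For continuous $T$ and $\rho=1$, the constraint forces $S\ge\gamma$ almost surely. The solution is then the zero-variance law $h(\cdot\mid S\ge\gamma)$. Section 6.1 shows that the gap bound fails at this endpoint.

## 5 Generating from the MinxEnt law

### 5.1 An algorithm that learns the hazard function

The weight contains the unknown function $T$. We learn it level by level, as in the multicanonical recursion [4, 11] and the weight refinement of Jerrum, Sinclair and Vigoda [13].

Fix $\varepsilon,\alpha\in(0,1/4]$. With a sufficiently large absolute constant $C$, put

$$\varepsilon_j=\frac{\varepsilon}{40(j+2)},\qquad N_j=\Big\lceil\frac2{\varepsilon_j^2}\log\frac{2(j+2)^2}\alpha\Big\rceil,\qquad t_j=\Big\lceil Cn(j+2)^6\log^2(j+2)\log\frac1{\varepsilon_j}\Big\rceil.$$

**Algorithm 1.** Start with $\hat T_0\equiv1$. For $j=0,1,\dots$ do the following.

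1. Run $N_j$ independent Gibbs samplers with weight $1/\hat T_j$, each for $t_j$ steps from the initial law $h$. Denote the final sums by $S^{(m)}$.
2. Compute
$$\tilde T_j(s)=\frac{\sum_m\hat T_j(S^{(m)})\,1\{S^{(m)}\ge s\}}{\sum_m\hat T_j(S^{(m)})}.$$
3. If $\tilde T_j(\gamma)\ge2^{-j}$, return $\tilde T=\tilde T_j$. Otherwise let $\hat T_{j+1}$ be $\max(\tilde T_j,2^{-j-1})$, rounded up to a power of two.

The function $\hat T_j$ is nonincreasing and takes at most $j+1$ values. An update therefore needs at most $j+1$ interval probabilities of one increment, and one draw of that increment conditioned on an interval. The Lévy measures are never used.

**Theorem 2.** *Let Assumption 1 hold and put $L=2+\log(1/\ell)$. With probability at least $1-\alpha$, Algorithm 1 stops after at most*

$$C\,n\,L^9\,\varepsilon^{-2}\log^4\frac L{\varepsilon\alpha}$$

*single-coordinate updates, and $|\tilde T(s)/T(s)-1|\le\varepsilon$ for all $s\le\gamma$.*

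*Proof.* We maintain the property

$$\tfrac12\le\hat T_j/\max(T,2^{-j})\le4,$$

which holds for $j=0$. Assume it at stage $j$, and condition on the earlier stages. Then $\hat Z=E[1/\hat T_j(S)]\le2(j+2)$.

By Theorem 1, comparison and (19), the law of each $S^{(m)}$ is within $\varepsilon_j/2$ of its stationary law in total variation. The Dvoretzky–Kiefer–Wolfowitz inequality [18] bounds by $2e^{-2Nx^2}$ the probability that the empirical distribution function of $N$ i.i.d. samples has uniform error above $x$. So, except with probability $\alpha/(j+2)^2$, the empirical and stationary distribution functions differ by at most $\varepsilon_j$.

The function $t\mapsto\hat T_j(t)1\{t\ge s\}$ has total variation at most $2\hat T_j(s)$ and stationary mean $T(s)/\hat Z$. Integration by parts gives, for all $s$,

$$\Big|\frac{\hat Z}{N_j}\sum_m\hat T_j(S^{(m)})1\{S^{(m)}\ge s\}-T(s)\Big|\le2\varepsilon_j\hat Z\,\hat T_j(s)\le\frac\varepsilon{10}\,\hat T_j(s).$$

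Using this also at $s=0$ for the denominator, we get

$$|\tilde T_j(s)-T(s)|\le\frac\varepsilon9\big(\hat T_j(s)+T(s)\big)\le\varepsilon\max\big(T(s),2^{-j-1}\big).\tag{20}$$

This implies the property at stage $j+1$. The failure probabilities sum to less than $\alpha$.

By (20), the algorithm can stop only if $\ell\ge2^{-j-1}$, and then (20) is the asserted accuracy. It must stop once $2^{-j}\le\ell/2$. Summing $N_jt_j$ over $j\le2+\log_2(1/\ell)$ gives the cost. $\square$

### 5.2 A random number of increments

Let $S=\xi_1+\dots+\xi_N$, where the $\xi_j$ are i.i.d. with an arbitrary law $h_1$ on $[0,\infty)$ and are independent of $N$. Define $T$, $w$, $L$ and $f_p$ from this sum as in (3).

We consider continuous-time chains that add an increment $x$ at rate

$$a\,\frac{w(S+x)}{w(S)}\,h_1(dx),$$

where $a$ is the parameter of $N$ below. The geometric case includes the stationary M/G/1 waiting time at load $a$, by the Pollaczek–Khinchine formula.

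**Theorem 3.** *The following hold for every law $h_1$ on $[0,\infty)$.*

- *(i) Let $N$ be Poisson with mean $a$. The chain on unordered configurations that deletes each increment at rate one has spectral gap at least $c/(L^6\log^2L)$.*
- *(ii) Let $P(N=m)=(1-a)a^m$ for $m\ge0$, with $0<a<1$. The chain that appends at the end and deletes the last increment at rate one has spectral gap at least $(1-a)^2/(4L^2)$.*

*Proof.* Both chains are reversible for $f=f_p$. Let $F$ be bounded.

(i) Give the increments independent uniform labels in $\{1,\dots,n\}$. Let $X_i$ be the sum of the group with label $i$. These sums satisfy Assumption 1. Let $F^{(i)}$ be the value of $F$ after group $i$ is deleted, and put $\Sigma_n=\sum_iE_f(F-F^{(i)})^2$.

Given $\mathbf X$, the groups are independent under $f$. The Efron–Stein inequality gives $E_f\operatorname{Var}_f(F\mid\mathbf X)\le\Sigma_n$. Moreover, $E_f[F^{(i)}\mid\mathbf X]$ does not depend on $X_i$. Theorem 1 and Jensen's inequality therefore give

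$$\operatorname{Var}_fE_f[F\mid\mathbf X]\le CL^6(\log L)^2\,\Sigma_n.$$

Add the two bounds and let $n\to\infty$. The labels are distinct with probability tending to one. By dominated convergence, with bound $4N\sup F^2$, the quantity $\Sigma_n$ tends to the Dirichlet form of the chain.

(ii) This chain is a walk on a tree of partial configurations, as in [23], and a direct argument suffices. Restarting when the partial sums first reach $s$ shows that $T(s+t)\ge T(s)T(t)$ for $s,t\ge0$. Hence $w(s+t)\le w(s)w(t)$, and $E[w(s+S)]\le Zw(s)$.

Let $F_j=F(\xi_1,\dots,\xi_j)$, normalized so that $F_0=0$. Telescoping gives

$$F_N^2\le2\sum_{j=1}^N|F_j|\,|F_j-F_{j-1}|.$$

Multiply by $w$, and condition the $j$-th term on $N\ge j$ and the first $j$ increments. Since $P(N\ge j)=P(N=j)/(1-a)$,

$$E_fF_N^2\le\frac{2Z}{1-a}\,E_f\big[|F_N|\,|F_N-F_{N-1}|;\,N\ge1\big].$$

The Dirichlet form is $E_f[(F_N-F_{N-1})^2;\,N\ge1]$, so Cauchy–Schwarz completes the proof. $\square$

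## 6 Counterexamples

### 6.1 Other choices of the constraint

The following proposition is proved in Appendix B. Theorem 1 and Corollary 1 apply to the same example.

**Proposition 1.** *Let the increments be i.i.d. with $P(X_1>x)=e^{-x^\beta}$, where $0<\beta<1$. Put $\gamma_n=nE[X_1]+Dn^{1/(2-\beta)}$ and $\ell_n=P(S\ge\gamma_n)$. For every sufficiently large constant $D$, the following hold as $n\to\infty$.*

- *(i) $\log(1/\ell_n)$ is of order $n^{\beta/(2-\beta)}$.*
- *(ii) For the law $df\propto e^{\lambda S^\beta}dh$ of [22], with any $\lambda=\lambda_n\in[0,1)$, we have $E_f[Y^2]\ge\ell_n^{1+o(1)}$.*
- *(iii) The random-scan Gibbs sampler for $h(\cdot\mid S\ge\gamma_n)$ has gap at most $\ell_n^{c'}$, for some $c'=c'(\beta,D)>0$. This remains true on permutation-invariant functions.*

### 6.2 Increments that are not infinitely divisible

Take two i.i.d. increments. Let $P(X_1=x)$ be proportional to $\epsilon^{3x}$ for $x\in\{0,1,2,5\}$ and to $\epsilon^{13}$ for $x=4$. Let $\gamma=8$, $p=\ell$ and $\epsilon\to0$.

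Then $T(s)$ is of order $\epsilon^{3s}$ for $s=4,5,6$, while $\ell$ is of order $\epsilon^{26}$. The states $(0,0)$ and $(4,4)$ have unnormalized mass $wh$ of order one. Every state that differs from $(4,4)$ in exactly one coordinate has mass $O(\epsilon)$. Using the indicator of $(4,4)$ in (5) gives

$$\operatorname{gap}(f_\ell)=O(\ell^{1/26}).$$

So infinite divisibility cannot simply be omitted from Theorem 1.

### 6.3 A power of $L$ is necessary

Take two i.i.d. Pareto increments with $P(X_1>x)=1/(1+x)$. Then $w(s)\le\min(1+s,1/p)$ and $Z=L-1$. The function $F=1\{X_1>X_2\}$ has variance $1/4$ under $f_p$. Comparing $K_1F$ with the constants $1$ and $0$ gives

$$E_1[w(F-K_1F)^2]\le\min\big(w(2X_2),\,E[w(2X_1)]\big)\le\min(1+2X_2,\,2L).$$

By symmetry, $\mathcal E(F)\le C\log L$. Hence $\operatorname{gap}(f_p)\le C(\log L)/L$.

## 7 Conclusion and further research

For independent, nonnegative, infinitely divisible increments, one constraint on the hazard function of the sum gives both a small variance and a rapidly mixing Gibbs sampler. The bounds depend only on $n$ and the rarity of the event.

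Our constants are large, and we make no claim of numerical superiority over estimators designed for a particular tail. Up to logarithms, the best exponent of $L$ in Theorem 1 lies between one and six; we have not determined it. We also leave open the case of increments of both signs, and the case of arbitrary i.i.d. increments when $n$ is large compared with $L$.

## Appendix A

We prove Lemma 4. The argument combines a Lyapunov function, in the spirit of [1], with a logarithmic energy estimate of the kind used for nonlocal equations [8].

**The Lyapunov function.** Define

$$\pi_i=\frac{e^{-\psi(y_i)}}{Ee^{-\psi(y_i)}},\qquad\Pi_t=\prod_i(1-t+t\pi_i),\qquad\Phi=\delta\int_0^1t^{\delta-1}\Pi_t\,dt.$$

The function $\Phi$ has mean one and is nonincreasing in each coordinate. Since $y_i\ge-\mu_i$ and $\psi\le1/2$, it is bounded and bounded away from zero.

We have $\sum_i(E_i\Pi_t-\Pi_t)=-t\,\partial_t\Pi_t$. By (7) and integration by parts,

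$$\sum_i(K_i\Phi-\Phi)\le\sum_i(E_i\Phi-\Phi)=\delta\Phi-\delta\Pi_1\le\delta\Phi.\tag{21}$$

The arithmetic–geometric mean inequality gives $\Pi_t\ge\Pi_1^t$. Thus $\Phi\ge\frac\delta2\Pi_1^{1/2}$ whenever $\Pi_1\ge1$. Now $\Pi_1=e^{-W}/Ee^{-W}$. By Lemma 2(ii), we can choose $C_2$ so that $W<-k$ implies $\Pi_1\ge64/\delta^2$, and hence $\Phi\ge4$. Put

$$\zeta=\min\big(1,(2-\Phi/2)^+\big),\qquad G=\zeta F,\qquad U=F-G.$$

Then $|G|\le|F|$, and $G$ vanishes on $\{W<-k\}$.

**The energy of the cutoff.** The measure

$$J(d\mathbf x,d\mathbf x')=\sum_iw\,h(d\mathbf x)\,K_i(\mathbf x,d\mathbf x')$$

is symmetric. With primes denoting values at $\mathbf x'$, we have $\mathcal E(F)=\frac12\int(F-F')^2dJ$. Multiply (21) by $wF^2/\Phi$, take expectations and symmetrize:

$$\int_{\Phi<\Phi'}\Big(\frac{F^2}\Phi-\frac{F'^2}{\Phi'}\Big)(\Phi'-\Phi)\,dJ\le\delta\|F\|^2.$$

On $\{\Phi<\Phi'\}$ put $a=1-\Phi/\Phi'\in(0,1)$. The integrand equals

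$$\frac a{1-a}F^2-aF'^2\ \ge\ a^2F^2+a(F^2-F'^2)\ \ge\ \tfrac12a^2F^2-3(F-F')^2.$$

Therefore

$$\int_{\Phi<\Phi'}a^2F^2\,dJ\le6\,\mathcal E(F)+2\delta\|F\|^2.$$

On the same set, $|\zeta-\zeta'|\le2a$. So both $|G-G'|$ and $|U-U'|$ are at most $|F-F'|+2a|F|$ there. Where $\Phi=\Phi'$, both are at most $|F-F'|$. It follows that

$$\max\big(\mathcal E(G),\mathcal E(U)\big)\le50\,\mathcal E(F)+16\,\delta\|F\|^2.\tag{22}$$

**The remainder.** It remains to show that $\|U\|^2\le2\mathcal E(U)$. We may assume $\|U\|>0$. The function $U$ vanishes outside $B=\{\Phi>2\}$. The indicator $1_B$ is nonincreasing, and $P(B)\le1/2$. Put

$$K^0=\frac1n\sum_iE_i,\qquad M_0=1_BK^01_B,\qquad M=1_BK1_B.$$

If $V$ vanishes outside $B$, then $\operatorname{Var}V\ge\frac12EV^2$. By the Efron–Stein inequality, the positive semidefinite operator $M_0$ has norm at most $1-1/(2n)$ on $L^2(h)$.

The operator $M_0$ preserves the class of nonnegative nonincreasing functions. On this class $MV\le M_0V$, by (7). Since $M$ preserves order, induction gives $M^m1\le M_0^m1$ for all $m$.

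The operator $M$ is self-adjoint and positive semidefinite for the norm (4). Jensen's inequality for its spectral measure gives

$$\Big(\frac{E[wU\,MU]}{\|U\|^2}\Big)^m\le\frac{E[wU\,M^mU]}{\|U\|^2}\le\frac{\sup U^2}{p\,\|U\|^2}\Big(1-\frac1{2n}\Big)^m.$$

Take $m$-th roots and let $m\to\infty$. We obtain

$$\mathcal E(U)=n\big(\|U\|^2-E[wU\,MU]\big)\ge\tfrac12\|U\|^2.$$

Together with (22), this proves Lemma 4. $\square$

## Appendix B

We prove Proposition 1. Constants here may depend on $\beta$ and $D$. Let $\mu$ and $v$ be the mean and variance of $X_1$, and put

$$a_n=n^{1/(2-\beta)},\qquad m_n=a_n^\beta=a_n^2/n,\qquad b=\tfrac12E\big[X_1^2e^{X_1^\beta/2}\big].$$

If $0\le\theta\le y^{\beta-1}/2$, then $\theta x\le x^\beta/2$ on $[0,y]$. Hence $E[e^{\theta X_1};X_1\le y]\le e^{\theta\mu+b\theta^2}$, and

$$P\big(S\ge n\mu+t,\ \max_iX_i\le y\big)\le e^{-\theta t+nb\theta^2}.\tag{23}$$

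**(i)** For every sufficiently large constant $x$ and all large $n$,

$$e^{-2x^\beta m_n}\le T(n\mu+xa_n)\le e^{-x^\beta m_n/3}.\tag{24}$$

For the lower bound, require $X_1\ge\mu+xa_n$ and apply the central limit theorem to the other increments. For the upper bound, use (23) with $t=y=xa_n$ and $\theta=y^{\beta-1}/2$, and add $P(\max_iX_i>y)\le ne^{-y^\beta}$. Taking $x=D$ proves (i).

**(ii)** By (24), there is a constant $D'$ such that $P(\gamma_n\le S\le n\mu+D'a_n)\ge\ell_n/2$ for large $n$. Also $P(S\ge n\mu)\ge1/3$ for large $n$. Therefore

$$E_f[Y^2]=E\big[e^{\lambda S^\beta}\big]\,E\big[e^{-\lambda S^\beta};\,S\ge\gamma_n\big]\ge\frac{\ell_n}6\exp\big((n\mu)^\beta-(n\mu+D'a_n)^\beta\big).$$

The exponent is $O(a_nn^{\beta-1})=o(m_n)$, which proves (ii).

**(iii)** Take $D$ so large that $D^2/(4b)>2D^\beta$. Put

$$\theta_1=\frac{Da_n}{2bn},\qquad\theta_2=\frac{2Da_n}{vn},\qquad y=\epsilon a_n,\qquad B=\{\max_iX_i\le y\}.$$

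Since $a_n/n=a_n^{\beta-1}$, a small constant $\epsilon$ ensures $\max(\theta_1,\theta_2)\le y^{\beta-1}/2$. Using (23) with $\theta_1$, and then (24), we find $P(B\mid S\ge\gamma_n)\to0$.

For $0\le\theta\le\theta_2$, let $P_\theta$ make the increments i.i.d. with law proportional to $e^{\theta x}1\{x\le y\}P(X_1\in dx)$. By dominated convergence, each moment of this law tends to that of $X_1$, uniformly in $\theta$.

At $\theta=0$ its mean is $\mu-o(1/n)$. The derivative of the mean in $\theta$ is the variance, which is $v+o(1)$. So some $\theta\in(0,\theta_2)$ gives mean $\gamma_n/n$. For this $\theta$, Lyapunov's central limit theorem gives

$$P_\theta(\gamma_n\le S\le\gamma_n+\sqrt n)\ge c.$$

The density of $P(\cdot\mid B,\,S\ge\gamma_n)$ with respect to $P_\theta$ is proportional to $e^{-\theta(S-\gamma_n)}1\{S\ge\gamma_n\}$. It is therefore at most $Ce^{\theta\sqrt n}=e^{o(m_n)}$.

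An update of coordinate $i$ draws a Weibull variable conditioned to exceed a threshold that is at most the current value $X_i$. From a state in $B$, it leaves $B$ with probability at most

$$e^{X_i^\beta-y^\beta}\le e^{(X_i^\beta-y^\beta)/4}.$$

The $P_\theta$-expectation of $e^{X_i^\beta/4}$ is bounded. Hence the stationary chain, conditioned to be in $B$, leaves $B$ in one step with probability at most $\exp(-\epsilon^\beta m_n/4+o(m_n))$.

Take the permutation-invariant function $1_B$ as a test function. The gap is at most this exit probability divided by $1-P(B\mid S\ge\gamma_n)$. With (i), this proves (iii). $\square$
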